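# Tight Complexity Bounds for Query Answering with Inconsistent R-Acyclic and Guarded Rules under Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule repair semantics answers a query over an inconsistent knowledge base by consulting the preferred subsets of the rules that have a stable model with the database. For unrestricted negation, Wan et al. (2016) placed the data complexity of R-acyclic and of guarded rules in the Boolean hierarchy BH, and the combined complexity of R-acyclic rules in exponential time with an N2ExpTime oracle. None of the three bounds had a matching lower bound. We close all three gaps.

For R-acyclic rules and safe queries, the combined complexity is $\mathrm{P}^{\mathrm{N2ExpTime}}$-complete under inclusion, priority levels and binary weights, and $\mathrm{P}^{\mathrm{N2ExpTime}[\log]}$-complete under cardinality. For these rules and queries, and for guarded rules with covered queries, we find the exact level of BH reached in the worst case by $n$ fixed rules, for every preference that strictly favours supersets. The level is $2^n$ for inclusion and $2n$ for cardinality. Finally, on input schemas without nullary symbols, R-acyclic rules under rule repairs express every isomorphism-invariant property in BH.

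## Introduction

Inconsistency-tolerant query answering usually trusts the ontology and repairs the data (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010). Wan et al. (2016) studied the opposite situation for existential rules under stable model semantics. Their *rule repairs* are the most preferred sets of rules that are consistent with the database, and a query is entailed if every repair entails it. With default negation, adding a rule can either destroy or restore consistency.

**Example 1.** Suppose that $n$ sources report the moves of a game, source $i$ through the relation $E_i$. A position is winning if some move leads to a position that is not. Trust in source $i$ is expressed by the rule

$$r_i:\qquad E_i(x,y),\ \mathsf{not}\,W(y)\rightarrow W(x).$$

Let $\Sigma_n=\{r_1,\dots,r_n\}$, and take $n=3$ and $D=\{E_1(a,a),E_2(a,b),E_3(b,c)\}$. With this database, $\{r_1\}$ has no stable model, $\{r_1,r_2\}$ has one, and $\{r_1,r_2,r_3\}$ again has none. The inclusion-maximal consistent sets are $\{r_1,r_2\}$ and $\{r_2,r_3\}$.

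Wan et al. considered five preferences and two rule languages: R-acyclic rules (Magka, Krötzsch, and Horrocks 2013) and guarded rules (Gottlob et al. 2021). They settled the stratified cases and the combined complexity of guarded rules. For the other three entries of their classification, their Theorems 3 and 5 give upper bounds only. With full negation, the data complexity of both languages is in BH, and the combined complexity of R-acyclic rules is in $\mathrm{ExpTime}^{\mathrm{N2ExpTime}}$. We know of no later work that closes these gaps.

Our contributions are as follows. Queries are assumed safe for R-acyclic rules and covered for guarded rules.

- We associate with a preference its *ladder number* $\tau$, and compute it for the five preferences (Theorem 1).
- For a nonempty rule set and any preference that strictly favours supersets, the data complexity is in $\mathrm{BH}(2\tau)$. The rules of Example 1 attain this bound for every such preference (Theorem 2).
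- For R-acyclic rules, the combined complexity is $\mathrm{P}^{\mathrm{N2ExpTime}[\log]}$-complete under cardinality. It is $\mathrm{P}^{\mathrm{N2ExpTime}}$-complete under the other four preferences, with weights in binary (Theorem 3). Both classes are strictly smaller than the earlier upper bound.
- On input schemas without nullary symbols, the isomorphism-invariant properties expressible with R-acyclic rules are exactly those in BH (Theorem 4).

## Preliminaries

**Databases and Normal Existential Rules.** A *database* is a finite set of atoms over constants. A *rule* has the form

$$\beta_1,\dots,\beta_k,\ \mathsf{not}\,\beta_{k+1},\dots,\mathsf{not}\,\beta_m\rightarrow\exists\mathbf z\,\psi,$$

where $m\ge k\ge0$, the $\beta_i$ are function-free atoms, and $\psi$ is a conjunction of such atoms. Every variable outside $\mathbf z$ must occur in $\beta_1,\dots,\beta_k$. A *constraint* has head $\bot$. A rule set is *guarded* if in each rule one positive body atom contains all variables outside $\mathbf z$.

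**Stable Models.** Skolemization replaces each $z\in\mathbf z$ by a term $f^r_z(\mathbf x)$, where $\mathbf x$ lists the variables shared by the body and head of the rule $r$. Given a set $M$ of ground atoms, ground the skolemized rules, discard the instances that negate an atom of $M$, and erase the remaining negated atoms. Then $M$ is a *stable model* of $D\cup\Sigma$ if it is the least model of $D$ and this positive program, and $\bot\notin M$.

**R-Acyclicity.** Let $B_i^+,B_i^-,H_i$ be the positive body, negative body and head of skolemized rules $\rho_1,\rho_2$ with disjoint variables. Rule $\rho_2$ *positively relies* on $\rho_1$ if there are a database $D$ and a substitution $\theta$ such that, with $D'=D\cup H_1\theta$,

$$B_1^+\theta\subseteq D,\quad B_1^-\theta\cap D=\emptyset,\quad B_2^+\theta\subseteq D',\quad B_2^-\theta\cap D'=\emptyset,\quad B_2^+\theta\not\subseteq D,\quad H_2\theta\not\subseteq D'.$$

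A rule set is *R-acyclic* if no rule with an existential quantifier lies on a cycle of positive reliances. It has *no positive recursion* if the graph leading from the positive body predicates of each rule to its head predicates is acyclic. This implies R-acyclicity, because a reliance requires a predicate common to $H_1$ and $B_2^+$.

**Classical Boolean Query Answering.** A *query* is an existentially closed conjunction of atoms and negated atoms. It is *safe* if each variable occurs in a positive atom, and *covered* if the arguments of each negated atom occur together in one positive atom. Call $(\Sigma,Q)$ *admissible* if $\Sigma$ is R-acyclic and $Q$ is safe, or $\Sigma$ is guarded and $Q$ is covered. Admissibility passes to subsets of $\Sigma$.

Given $D$ and $Q$, a rule set $S$ is *consistent* if $D\cup S$ has a stable model, and *refuting* if it has one in which $Q$ is false.

**Fact 1.** For fixed admissible $(S,Q)$ and input $D$, being consistent and being refuting are NP properties. For R-acyclic $S$ and safe $Q$, both are in N2ExpTime when $D$, $S$ and $Q$ are all input.

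For R-acyclic rules, stable models have at most doubly exponential size, and polynomial size when the rules are fixed (Magka, Krötzsch, and Horrocks 2013, Theorem 2). They can therefore be guessed and checked within the stated bounds. For fixed guarded rules, truth of a covered query in all stable models is in coNP (Gottlob et al. 2021), and consistency is non-entailment of a fresh atom.

**Complexity Classes.** Reductions are polynomial-time and many-one. $\mathrm{BH}(2t)$ consists of the unions of $t$ differences of NP languages, and BH is the union of these classes. $\mathrm{P}^{\mathrm{N2ExpTime}}$ is polynomial time with an N2ExpTime oracle, and $[\log]$ restricts the machine to logarithmically many calls. The relativized time hierarchy theorem gives $\mathrm{P}^{\mathrm{N2ExpTime}}\subsetneq\mathrm{ExpTime}^{\mathrm{N2ExpTime}}$. Wan et al. call the latter class $\Delta_2$-2ExpTime.

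A *ranking* of a language $L$ is a function $g$ from words to natural numbers such that $\sigma\in L$ iff $g(\sigma)$ is odd. Its *threshold problem* asks, given $\sigma$ and $k$ in binary, whether $g(\sigma)\ge k$.

**Fact 2** (Cai et al. 1988). A language is in $\mathrm{BH}(2t)$ iff it has a ranking with values in $\{0,\dots,2t\}$ whose threshold problem is in NP.

**Fact 3** (Börger, Grädel, and Gurevich 1997, Theorem 6.1.2, applied to doubly exponential time). For each $A\in\mathrm{N2ExpTime}$ there are a finite set $T$, relations $H,V\subseteq T^2$, a polynomial $p$, and a polynomial-time length-preserving map $\iota$ into $T^*$ with the following property. Let $y$ have length $\ell$ and put $N=2^{2^{p(\ell)}}>\ell$. Then $y\in A$ iff some *tiling* $\lambda:\mathbb Z_N^2\to T$ satisfies

$$(\lambda(\alpha,\beta),\lambda(\alpha+1,\beta))\in H,\qquad(\lambda(\alpha,\beta),\lambda(\alpha,\beta+1))\in V,\qquad\lambda(j,0)=\iota(y)_j$$

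for all $\alpha,\beta$ and all $0\le j<\ell$.

## Existential Rule Repair Semantics

We first recall the semantics of Wan et al. A *preference* on $\Sigma$ is a preorder $\preceq$ on its subsets. We write $S\prec S'$, and say that $S$ is *below* $S'$, if $S\preceq S'$ and $S'\not\preceq S$.

**Definition 1.** Let $O=(\Sigma,\preceq)$ and let $D$ be a database. A *repair* is a consistent subset of $\Sigma$ that is below no consistent subset. The query $Q$ is *entailed*, written $\langle D,O\rangle\models Q$, if no repair is refuting.

Thus $Q$ is entailed iff every refuting set is below some consistent set. Besides inclusion $\subseteq$, the following preferences are used.

**Cardinality ($\le$).** Sets are compared by size.

**Priority Levels ($\subseteq_P$, $\le_P$).** Let $P=\langle P_1,\dots,P_k\rangle$ partition $\Sigma$ into nonempty levels. Under $\subseteq_P$, a set $S$ is below $S'$ if $S\cap P_j\subsetneq S'\cap P_j$ at the first level $j$ where they differ. Under $\le_P$, the vectors $(|S\cap P_j|)_j$ are compared lexicographically.

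**Weights ($\le_w$).** Each rule has a positive integer weight, written in binary, and sets are compared by total weight.

Call a preference *monotone* if $S\subsetneq S'$ implies $S\prec S'$. All five are monotone. The next notion determines their complexity.

**Definition 2.** A *ladder* of length $t$ is a sequence $(X_1,Y_1),\dots,(X_t,Y_t)$ of pairs of subsets of $\Sigma$ such that

$$X_i\prec Y_i\ \text{ for all } i,\qquad X_j\not\prec Y_i\ \text{ for all } i<j.$$

The *ladder number* $\tau(\preceq)$ is the greatest length of a ladder.

The sets $X_i$ are distinct and none is maximal, so $\tau(\preceq)<2^{|\Sigma|}$.

**Example 2** (Example 1 continued). Under $\subseteq$, the query $\exists x\,W(x)$ is entailed and $W(a)$ is not. The pairs $(X,X\cup\{r_3\})$ for $X=\emptyset,\{r_2\},\{r_1\},\{r_1,r_2\}$, in this order, form a ladder for $\subseteq$. They do not form one for $\le$, because $\{r_1\}$ is smaller than $\{r_2,r_3\}$.

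**Theorem 1.** *Let $|\Sigma|=n\ge1$, $n_j=|P_j|$ and $m_j=n_1+\dots+n_j$. Let $d_w$ be the number of different total weights of subsets of $\Sigma$. Then*

$$\tau(\subseteq)=2^{n-1},\qquad\tau(\le)=n,\qquad\tau(\le_w)=d_w-1,$$

$$\tau(\subseteq_P)=\sum_j2^{m_j-1},\qquad\tau(\le_P)=\prod_j(n_j+1)-1.$$

*Proof.* Suppose first that $\preceq$ is total, with $d$ equivalence classes. A ladder satisfies $X_i\prec Y_i\preceq X_{i+1}$, so $X_1\prec\dots\prec X_t\prec Y_t$ and $t\le d-1$. Conversely, the consecutive pairs in an increasing list of class representatives form a ladder. This settles $\le$, $\le_P$ and $\le_w$.

For $\subseteq$ we use a rank argument of the kind introduced by Gierz and Poguntke (1983). Given a ladder, shrink each $Y_i$ until it consists of $X_i$ and one more rule. The result is still a ladder. On the $\mathbb F_2$-vector space whose basis is the set of subsets of $\Sigma$, define a linear map by

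$$\partial Y=\sum_{r\in Y}(Y\setminus\{r\}).$$

Since $\partial\partial=0$, its rank is at most $2^{n-1}$. The coefficient of $X_j$ in $\partial Y_i$ is $1$ for $j=i$ and $0$ for $j>i$. Hence the vectors $\partial Y_i$ are independent, and $t\le2^{n-1}$.

For $\subseteq_P$, group the pairs of a ladder by the first level $j$ on which the two sets differ and by their common part on the earlier levels. There are at most $2^{m_j-n_j}$ groups for level $j$. Each group, restricted to $P_j$, is a ladder for inclusion, so it has at most $2^{n_j-1}$ pairs. Summing gives the upper bound.

For the lower bound, list the rules level by level. Read a subset $S$ as a binary number $\nu(S)$, with the first rule most significant. Then $S\prec S'$ implies $\nu(S)<\nu(S')$.

For each $j$ there are $2^{m_j-1}$ sets $X$ whose last missing rule is in position $m_j$. Pair such an $X$ with the set $Y$ given by $\nu(Y)=\nu(X)+1$. The two sets agree before position $m_j$, which ends level $j$, and only $Y$ contains the rule in that position. So $X\prec Y$. Order all these pairs by $\nu(X)$. For $a<b$ we have $\nu(X_b)\ge\nu(Y_a)$, hence $X_b\not\prec Y_a$. This is a ladder of the required length. The case of one level gives the lower bound for $\subseteq$. ∎

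## Complexity Results

For *data complexity*, $O$ and $Q$ are fixed and $D$ is the input. For *combined complexity*, all three are input. We write $\tau$ for $\tau(\preceq)$.

The upper bounds rest on a parity criterion. An *alternating sequence* is a finite, possibly empty, sequence $X_1,Y_1,X_2,Y_2,\dots$ of subsets of $\Sigma$ in which each $X_i$ is refuting, each $Y_i$ is consistent, and the conditions of Definition 2 hold for all terms present. It may end in either letter. Let $h$ be the greatest number of terms in such a sequence. The complete pairs form a ladder, so $h\le2\tau+1$.

**Lemma 1.** *$\langle D,O\rangle\models Q$ iff $h$ is even.*

*Proof.* If $Q$ is entailed, every refuting set is below a consistent set, so every alternating sequence of odd length can be extended. Otherwise some refuting set is below no consistent set, and it can be appended to every alternating sequence of even length. ∎

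For the lower bounds, we arrange for the sets of a ladder to become consistent or refuting one after another.

**Lemma 2.** *Let $\preceq$ be a monotone preference on $\Sigma\ne\emptyset$.*

*(a) A ladder in which every $X_i$ is nonempty has length at most $\tau-1$. Every ladder of length $\tau$ has $X_1=\emptyset$.*

*(b) Take a ladder of length $\tau$, and write the sequence $X_1,Y_1,\dots,X_\tau,Y_\tau,\Sigma$ as $Z_0,\dots,Z_{2\tau}$. For $0\le g\le2\tau$ put*

$$\mathcal C_g=\{Z_k:k\le g\},\qquad\mathcal F_g=\{Z_k:k\le g,\ k\text{ even}\}.$$

*Then every member of $\mathcal F_g$ is below a member of $\mathcal C_g$ iff $g$ is odd.*

*Proof.* (a) Let $Y_0$ be $\prec$-minimal among the nonempty sets. If all $X_i$ are nonempty, the pair $(\emptyset,Y_0)$ can be put in front of the ladder. So a longest ladder has some $X_j=\emptyset$. Since $Y_1$ is nonempty, $X_j\prec Y_1$, which forces $j=1$.

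(b) If $g$ is odd, each $Z_k$ with $k\le g$ even is below $Z_{k+1}\in\mathcal C_g$. Now let $g=2i$. For $j\le i$, the set $Z_g$ is not below $Y_j$, by the ladder condition or because $Z_g=\Sigma$. As $X_j\prec Y_j$, it is not below $X_j$ either. Thus $Z_g\in\mathcal F_g$ is below no member of $\mathcal C_g$. ∎

Given the sequence $Z_0,\dots,Z_{2\tau}$ and a ranking $g$ bounded by $2\tau$, we will use the language

$$A=\{\langle\sigma,U,b\rangle:\ U=Z_k\text{ for some }k\le g(\sigma)\text{ such that }b=1\text{ or }k\text{ is even}\}.\tag{$*$}$$

Here $b\in\{0,1\}$, and $U$ is written as a bit vector, so the length of the word does not depend on the choice of $U$ and $b$. Note that $U\in\mathcal C_{g(\sigma)}$ iff $\langle\sigma,U,b\rangle\in A$ for some $b$, and $U\in\mathcal F_{g(\sigma)}$ iff $\langle\sigma,U,0\rangle\in A$.

Next we adapt the classical encoding of satisfiability by kernels of digraphs (Chvátal 1973), so that the formula can read which rules of $\Sigma_n$ are present. Let $\varphi$ be a CNF formula whose variables include $s_1,\dots,s_n,q$. Its *graph* has a node for each literal over these variables, a node for each clause, and a node $o$. The edges are:

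- $\bar v\to v$ for each variable $v$;
- $v\to\bar v$ for each variable $v$ other than $s_1,\dots,s_n$;
- for each clause $c$, the loop $c\to c$ and an edge from $c$ to the complement of each of its literals.

Write $E(u,v)$ for the $n$ atoms $E_1(u,v),\dots,E_n(u,v)$. Let $I(\varphi)$ consist of $E(u,v)$ for all edges $u\to v$, together with the atoms $E_i(s_i,o)$ for $i\le n$. We identify $U\subseteq\Sigma_n$ with the assignment that makes $s_i$ true iff $r_i\in U$.

**Lemma 3.** *For nonempty $U\subseteq\Sigma_n$, the stable models of $I(\varphi)\cup U$ correspond bijectively to the satisfying assignments of $\varphi$ that extend $U$. A model contains $W(q)$ iff its assignment makes $q$ true.*

*Proof.* Add to the graph the edges $s_i\to o$ for $r_i\in U$. The stable models are the sets $I(\varphi)\cup\{W(u):u\in K\}$ such that a node lies in $K$ iff it has a successor outside $K$.

At $o$ and the literal nodes, this condition says exactly that $o\notin K$, that $s_i\in K$ iff $r_i\in U$, and that $K$ contains one literal from each complementary pair. So $K$ describes an assignment extending $U$. At a clause node $c$, the loop excludes $c\notin K$. With $c\in K$, the condition holds iff the complement of some literal of $c$ is outside $K$, that is, iff $c$ is satisfied. ∎

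We can now determine the data complexity. The set $\Sigma_n$ is both guarded and R-acyclic, so one lower bound serves both languages.

**Theorem 2.** *(a) Let $(\Sigma,Q)$ be admissible, $\Sigma\ne\emptyset$, and $\preceq$ monotone. Deciding $\langle D,(\Sigma,\preceq)\rangle\models Q$ is in $\mathrm{BH}(2\tau)$ for data complexity.*

*(b) For every $n\ge1$ and every monotone preference $\preceq$ on $\Sigma_n$, deciding $\langle D,(\Sigma_n,\preceq)\rangle\models W(q)$, where $q$ is a constant, is $\mathrm{BH}(2\tau)$-complete for data complexity.*

*Proof.* (a) Put $g(D)=h-1$ if $Q$ is false in $D$ itself, and $g(D)=h+1$ otherwise. By Lemma 1, this is a ranking of the entailment problem.

In the first case $\emptyset$ is refuting, so $1\le h\le2\tau+1$. In the second case $\emptyset$ is not refuting, so Lemma 2(a) gives $h\le2(\tau-1)+1$. In both cases $0\le g(D)\le2\tau$.

We can tell which case applies in polynomial time. A lower bound on $h$ is verified by guessing an alternating sequence, which has constant length, and applying Fact 1 to its terms. So the threshold problem is in NP, and Fact 2 applies.

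(b) Let $L\in\mathrm{BH}(2\tau)$, and take a ranking $g$ from Fact 2. Fix a longest ladder. The language $A$ in $(*)$ is in NP. From $\sigma$, the Cook–Levin construction yields in polynomial time a CNF formula $\varphi_\sigma$ such that an assignment $(U,b)$ to $s_1,\dots,s_n,q$ has a satisfying extension iff $\langle\sigma,U,b\rangle\in A$.

Let $D=I(\varphi_\sigma)$. The consistent subsets of $\Sigma_n$ are exactly the members of $\mathcal C_{g(\sigma)}$, and the refuting subsets are exactly the members of $\mathcal F_{g(\sigma)}$. For nonempty subsets this is Lemma 3. The empty set is refuting because $W(q)\notin D$, and it equals $Z_0$ by Lemma 2(a). By Lemma 2(b), $W(q)$ is entailed iff $g(\sigma)$ is odd, that is, iff $\sigma\in L$. ∎

**Corollary 1.** *In the setting of Theorem 2(a), entailment is decidable in polynomial time with $\lceil\log_2(2\tau+1)\rceil$ adaptive calls to an NP oracle. For $n$ rules under inclusion, this is $n+1$ calls. For the problems in Theorem 2(b), fewer calls do not suffice unless the polynomial hierarchy collapses.*

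*Proof.* Binary search finds $g(D)$. Suppose that a smaller number $k$ of calls suffices, so that $2^k\le2\tau$. Languages decidable with $k$ calls are closed under complement and lie in level $2^k$ of BH (Köbler, Schöning, and Wagner 1987; Beigel 1991). Then $\mathrm{BH}(2\tau)$ is closed under complement, which collapses the polynomial hierarchy (Chang and Kadin 1996). ∎

For combined complexity, additional rules will generate the graph of a doubly exponential formula. The difficulty is that a repair may delete these rules too. We arrange that deleting any of them leaves a node whose only edge is a loop.

**Lemma 4.** *Let $A\in\mathrm{N2ExpTime}$. From a word $\sigma$ and a number $n\ge1$ in unary, one can compute in polynomial time a database $D$ and a set $\Gamma$ of rules without negation or constraints such that $\Gamma\cup\Sigma_n$ has no positive recursion, all arities are at most three, and the following hold.*

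1. *$\Gamma$ is refuting for the query $W(q)$.*
2. *If $\Gamma'\subsetneq\Gamma$ and $\emptyset\ne U\subseteq\Sigma_n$, then $\Gamma'\cup U$ is inconsistent.*
3. *If $\emptyset\ne U\subseteq\Sigma_n$, then $D\cup\Gamma\cup U$ has a stable model in which $W(q)$ has truth value $b$ iff $\langle\sigma,U,b\rangle\in A$.*

*Proof.* Apply Fact 3 to $A$. Let $\ell$ be the common length of the words $\langle\sigma,U,b\rangle$, write $p$ for $p(\ell)$, and let $N=2^{2^p}$.

*The formula.* Encode a polynomial-size circuit for $(U,b)\mapsto\iota(\langle\sigma,U,b\rangle)$ gate by gate as a CNF formula $\varphi$. Its input variables are $s_1,\dots,s_n,q$, and its output variables are $e_{j,t}$ for $j<\ell$ and $t\in T$. Each assignment $(U,b)$ has exactly one satisfying extension, in which $e_{j,t}$ is true iff $\iota(\langle\sigma,U,b\rangle)_j=t$.

Let $\Phi$ extend $\varphi$ by variables $v_{\alpha,\beta,t}$, for $\alpha,\beta\in\mathbb Z_N$ and $t\in T$, and by the clauses

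$$\begin{array}{ll}
\bigvee_{t\in T}v_{\alpha,\beta,t},&\\
\bar v_{\alpha,\beta,t}\vee\bar v_{\alpha+1,\beta,t'}&\text{for }(t,t')\notin H,\\
\bar v_{\alpha,\beta,t}\vee\bar v_{\alpha,\beta+1,t'}&\text{for }(t,t')\notin V,\\
\bar e_{j,t}\vee v_{j,0,t}&\text{for }j<\ell,\ t\in T.
\end{array}$$

A tiling gives a satisfying assignment. Conversely, a satisfying assignment gives a tiling: choose a true tile in each cell, taking the prescribed one in the cells $(j,0)$ with $j<\ell$. So $(U,b)$ extends to a satisfying assignment of $\Phi$ iff $\langle\sigma,U,b\rangle\in A$.

*The coordinates.* Put into $D$ the set $I(\varphi)$ and the facts $\mathit{Num}_0(0)$, $\mathit{Num}_0(1)$, $\mathit{Next}_0(0,1)$ and $\mathit{Ends}_0(0,1)$. We use the squaring construction of Calì, Gottlob, and Pieris (2012). For $0\le i<p$, the set $\Gamma$ contains

$$\begin{aligned}
\mathit{Num}_i(x),\mathit{Num}_i(y)&\to\exists z\ \mathit{Pair}_i(x,y,z),\mathit{Num}_{i+1}(z),\\
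\mathit{Pair}_i(x,y,z),\mathit{Pair}_i(x,y',z'),\mathit{Next}_i(y,y')&\to\mathit{Next}_{i+1}(z,z'),\\
\mathit{Pair}_i(x,y,z),\mathit{Pair}_i(x',y',z'),\mathit{Next}_i(x,x'),\mathit{Ends}_i(y',y)&\to\mathit{Next}_{i+1}(z,z'),\\
\mathit{Ends}_i(x,y),\mathit{Pair}_i(x,x,z),\mathit{Pair}_i(y,y,z')&\to\mathit{Ends}_{i+1}(z,z').
\end{aligned}$$

These rules order pairs lexicographically. By induction, $\mathit{Num}_i$ has $2^{2^i}$ elements in the least model, $\mathit{Next}_i$ is the successor relation of a linear order on them, and $\mathit{Ends}_i$ holds only of the pair (first, last). We add $\mathit{Next}_p(x,y)\to\mathit{Succ}(x,y)$ and $\mathit{Ends}_p(x,y)\to\mathit{Succ}(y,x)$. Then $\mathit{Succ}$ is a cycle of length $N$, which we identify with $\mathbb Z_N$, the first element being $0$.

*The graph.* For each $t\in T$, add the rule

$$\mathit{Num}_p(x),\mathit{Num}_p(y)\to\exists v\,\exists v'\ \mathit{Pos}_t(x,y,v),\mathit{Neg}_t(x,y,v'),E(v,v'),E(v',v).$$

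It creates the literal nodes $v_{\alpha,\beta,t}$ and $\bar v_{\alpha,\beta,t}$ with their edges. Let $\mathrm{Cl}(u_1,\dots,u_k)$ abbreviate the head $\exists c\ E(c,c),E(c,u_1),\dots,E(c,u_k)$. The four families of clauses are created, in order and with the same index ranges, by

$$\begin{aligned}
\textstyle\bigwedge_{t\in T}\mathit{Neg}_t(x,y,v_t)&\to\mathrm{Cl}((v_t)_{t\in T}),\\
\mathit{Succ}(x,x'),\mathit{Pos}_t(x,y,v),\mathit{Pos}_{t'}(x',y,v')&\to\mathrm{Cl}(v,v'),\\
\mathit{Succ}(y,y'),\mathit{Pos}_t(x,y,v),\mathit{Pos}_{t'}(x,y',v')&\to\mathrm{Cl}(v,v'),\\
\mathit{Ends}_p(x_0,y),\textstyle\bigwedge_{i<j}\mathit{Succ}(x_i,x_{i+1}),\mathit{Neg}_t(x_j,x_0,v)&\to\mathrm{Cl}(e_{j,t},v).
\end{aligned}$$

Here $e_{j,t}$ is a constant of $I(\varphi)$. In the least model, the atoms over $E_1,\dots,E_n$ form $I(\Phi)$, with Skolem terms naming the new nodes. Moreover, the body of every rule has a match.

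*Protecting the rules.* For each $\rho\in\Gamma$, take a fresh constant $a_\rho$. Add $E(a_\rho,a_\rho)$ to $D$, and add $E(a_\rho,o)$ to the head of $\rho$. This completes the construction. It takes polynomial time, uses arities at most three, and has no positive recursion.

*Correctness.* The predicate $W$ does not occur in $D$ or $\Gamma$, and it is the only head predicate of $\Sigma_n$. So for $\Gamma'\subseteq\Gamma$, the stable models of $D\cup\Gamma'\cup U$ are those of $J\cup U$, where $J$ is the least model of $D\cup\Gamma'$. Taking $U=\emptyset$ gives item 1.

Let $U\ne\emptyset$. If some $\rho\in\Gamma$ is missing from $\Gamma'$, the only edge leaving $a_\rho$ in $J$ is its loop. A stable model would then contain $W(a_\rho)$ iff it did not. This gives item 2.

If $\Gamma'=\Gamma$, each $a_\rho$ has an edge to $o$, so $W(a_\rho)$ holds. No other node has an edge to $a_\rho$, so the rest of the graph is unaffected. Lemma 3 applied to $\Phi$ gives item 3. ∎

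**Theorem 3.** *For R-acyclic $\Sigma$ and safe $Q$, the combined complexity of deciding $\langle D,(\Sigma,\preceq)\rangle\models Q$ is*

- *$\mathrm{P}^{\mathrm{N2ExpTime}}$-complete for each of $\subseteq$, $\subseteq_P$, $\le_P$ and $\le_w$, where $P$ and the binary weights are part of the input;*
- *$\mathrm{P}^{\mathrm{N2ExpTime}[\log]}$-complete for $\le$.*

*Hardness holds for a fixed ground atomic query and for rule sets without constraints or positive recursion whose predicates have arity at most three.*

*Proof.* We begin with membership. We have $h\le2\tau+1<2^{|\Sigma|+1}$. The question whether $h\ge k$ is in N2ExpTime: guess an alternating sequence, which has at most exponential length, check the comparisons, and verify its terms by Fact 1. Binary search finds $h$ with $|\Sigma|+1$ calls, and Lemma 1 gives the answer. For $\le$, Theorem 1 gives $h\le2|\Sigma|+1$, so logarithmically many calls suffice.

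For hardness, let $L$ be decided by a polynomial-time machine with an oracle $B\in\mathrm{N2ExpTime}$. We may assume that on input $\sigma$ it makes exactly $m$ calls and respects its time bound whatever answers it receives. Here $m$ is computable in polynomial time from $\sigma$, and $m=O(\log|\sigma|)$ in the case of $\le$.

We obtain a ranking by the standard argument of Krentel (1988); see Malizia (2024) for exponential oracles. Call $u\in\{0,1\}^m$ *sound* if, in the run with answers $u$, every call answered $1$ belongs to $B$. Let $\mathrm{acc}(u)$ be $1$ if that run accepts and $0$ otherwise. Read $u$ as a binary number with the first answer most significant, and put

$$g(\sigma)=\max\{2u+\mathrm{acc}(u):u\text{ sound}\}<2^{m+1}.$$

The true answer sequence is sound. A larger sequence first departs from it by answering $1$ to a call outside $B$, so it is unsound. The maximum is therefore attained at the true sequence, and $g$ is a ranking of $L$. Its threshold problem is in N2ExpTime, since only positive answers need verification.

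Next choose $n$ and a preference on $\Sigma_n$ of the required kind with $\tau\ge2^m$. For $\le$, take $n=2^m$. Otherwise take $n=m+1$, with one level for $\subseteq_P$, singleton levels for $\le_P$, and weights $w(r_i)=2^{n-i}$ for $\le_w$. Theorem 1 shows that these choices work, and in each case $n$ is polynomial in $|\sigma|$.

The proof of Theorem 1 constructs a longest ladder in time $2^{O(n)}$. Define $A$ by $(*)$, using this ladder for the value of $n$ belonging to $\sigma$. Then $A\in\mathrm{N2ExpTime}$.

Take $D$ and $\Gamma$ from Lemma 4, and let $\Sigma=\Gamma\cup\Sigma_n$. Extend the preference to $\Sigma$, where necessary by making $\Gamma$ a new first level or giving its rules weight $1$. Then $\Gamma\cup U\prec\Gamma\cup U'$ iff $U\prec U'$.

By item 2 of Lemma 4, a consistent set that does not include $\Gamma$ is a proper subset of $\Gamma$. Such a set is below the consistent set $\Gamma$, and no superset of $\Gamma$ is below it. So it has no effect on entailment. By items 1 and 3, and since $Z_0=\emptyset$, the set $\Gamma\cup U$ is consistent iff $U\in\mathcal C_{g(\sigma)}$, and refuting iff $U\in\mathcal F_{g(\sigma)}$. By Lemma 2(b), $W(q)$ is entailed iff $\sigma\in L$. ∎

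With unary weights, or with a bounded number of levels for $\le_P$, the ladder number is polynomial in the input size. These variants include $\le$, so the same proof shows that they are $\mathrm{P}^{\mathrm{N2ExpTime}[\log]}$-complete.

Theorem 2 reaches all of BH by reductions. Our last result shows that the properties in BH can also be expressed directly on the given database, without an order.

**Theorem 4.** *Let $\mathcal R$ be a schema without nullary symbols, and let $\mathcal K$ be a class of $\mathcal R$-databases closed under isomorphism. Then $\mathcal K\in\mathrm{BH}$ iff there are an R-acyclic set $\Sigma$ and a nullary atom $\mathit{Goal}$ such that, for every monotone preference $\preceq$ on $\Sigma$ and every $\mathcal R$-database $D$,*

$$D\in\mathcal K\iff\langle D,(\Sigma,\preceq)\rangle\models\mathit{Goal}.$$

*Proof.* The "if" direction follows from Theorem 2(a). For the converse, take a ranking of $\mathcal K$ from Fact 2, bounded by $2t$. Let $g(D)$ be its maximum over the standard encodings of $D$, one for each ordering of the constants of $D$. All these values have the same parity. So $g$ is an isomorphism-invariant ranking, and its threshold problem is in NP.

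*A program for the thresholds.* For a new element $d$, let

$$D^+=D\cup\{R(d,\dots,d):R\in\mathcal R\}\cup\{\mathit{New}(d)\}.$$

The database $D$ can be recovered from $D^+$ in polynomial time. By Fagin's theorem (1974), every isomorphism-invariant NP property is definable in existential second-order logic. So for $1\le k\le2t$ there is such a sentence $\psi_k$ that holds in $D^+$ iff $g(D)\ge k$. Give these sentences disjoint relation variables.

Translate them in the usual way (cf. Schlipf 1995) into a rule set $\Pi$ without constants, constraints or existential quantifiers. It collects the domain in $\mathit{Dom}$, defines equality, and guesses each relation variable $X$ by

$$\mathit{Dom}(\mathbf x),\mathsf{not}\,\bar X(\mathbf x)\to X(\mathbf x),\qquad\mathit{Dom}(\mathbf x),\mathsf{not}\,X(\mathbf x)\to\bar X(\mathbf x),$$

where $\mathit{Dom}$ is applied to each variable of $\mathbf x$. It evaluates the first-order parts with one new predicate per subformula, ending in nullary atoms $a_k$.

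The stable models of $D^+\cup\Pi$ correspond to the guesses, and $a_k$ holds iff the guess witnesses $\psi_k$. So no stable model contains an $a_k$ with $k>g(D)$, and some stable model contains all $a_k$ with $k\le g(D)$. Also, no rule of $\Pi$ negates a predicate that occurs in its own head or positive body.

*Detecting deleted rules.* For each predicate $R$ used so far, introduce $R'$ with an extra first argument. Let $\Gamma$ consist of the following rules.

- For each $\rho\in\Pi$, the rule $\rho'$ obtained by replacing every $R(\mathbf x)$ with $R'(u,\mathbf x)$ for a new variable $u$, adding $\mathit{Mode}_\rho(u)$ to the body, and adding a nullary atom $\mathit{Fired}_\rho$ to the head.
- For each $R\in\mathcal R$, the rule $R(\mathbf x),\mathit{Main}(u)\to R'(u,\mathbf x),\mathit{Fired}_R$.
- One rule with empty body and existential variables $d$, $u_0$ and $u_\rho$ for $\rho\in\Pi$. Its head contains $\mathit{Main}(u_0)$, $\mathit{New}'(u_0,d)$, and $R(d,\dots,d)$ for each $R\in\mathcal R$. For each $\rho$, it also contains $\mathit{Mode}_\rho(u_0)$, $\mathit{Mode}_\rho(u_\rho)$, and $R'(u_\rho,d,\dots,d)$ for each predicate $R$ in the positive body of $\rho$.

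On primed atoms with first argument $u_0$, the program $D\cup\Gamma$ is a copy of $D^+\cup\Pi$. On those with first argument $u_\rho$, only $\rho'$ acts. Its positive body is matched there, and its negated atoms are never derived there, so it fires. The rules of the second kind fire on $R(d,\dots,d)$. Hence the stable models of $D\cup\Gamma$ correspond to those of $D^+\cup\Pi$, and each contains all $\mathit{Fired}$ atoms.

*Reading the parity.* Let $F$ be the conjunction of all $\mathit{Fired}$ atoms. Obtain $\Sigma$ from $\Gamma$ by adding, for $1\le k\le2t$ and $1\le i\le t$,

$$F,\mathit{Main}(u),a_k'(u)\to b_k,\qquad b_{2i-1},\mathsf{not}\,b_{2i}\to\mathit{Goal},\qquad c_i:\ \mathsf{not}\,b_{2i-1}\to\bot.$$

The only rule with existential quantifiers has an empty body and so relies on no rule. Thus $\Sigma$ is R-acyclic.

Let $S\subseteq\Sigma$. A stable model of $D\cup S$ that contains $b_k$ also contains a $\mathit{Main}$ atom and all $\mathit{Fired}$ atoms, so $\Gamma\subseteq S$. The added rules derive no predicate of $\Gamma$, and therefore $k\le g(D)$. It follows that every consistent set is a subset of

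$$S^*=\Sigma\setminus\{c_i:2i-1>g(D)\}.$$

Moreover, $D\cup S^*$ has a stable model $M$ whose $b$-atoms are exactly $b_1,\dots,b_{g(D)}$. So $S^*$ is the only repair under every monotone preference.

If $g(D)$ is even, then $\mathit{Goal}\notin M$. If $g(D)=2i-1$, then $c_i\in S^*$ forces $b_{2i-1}$ in every stable model, while $b_{2i}$ never holds, so $\mathit{Goal}$ always holds. Hence $\mathit{Goal}$ is entailed iff $D\in\mathcal K$. ∎

Table 1 collects the bounds.

| Preference | Data complexity (R-acyclic or guarded) | Combined complexity (R-acyclic) |
|---|---|---|
| $\subseteq$ | $\mathrm{BH}(2^n)$ | $\mathrm{P}^{\mathrm{N2ExpTime}}$ |
| $\le$ | $\mathrm{BH}(2n)$ | $\mathrm{P}^{\mathrm{N2ExpTime}[\log]}$ |
| $\subseteq_P$ | $\mathrm{BH}(\sum_j2^{m_j})$ | $\mathrm{P}^{\mathrm{N2ExpTime}}$ |
| $\le_P$ | $\mathrm{BH}(2\prod_j(n_j+1)-2)$ | $\mathrm{P}^{\mathrm{N2ExpTime}}$ |
| $\le_w$ | $\mathrm{BH}(2d_w-2)$ | $\mathrm{P}^{\mathrm{N2ExpTime}}$ |

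*Table 1: Completeness results for admissible rule sets and queries with full negation, in the notation of Theorem 1. Each data complexity entry is an upper bound for all such sets of $n\ge1$ rules and is attained by $\Sigma_n$.*

## Related Work and Conclusions

The closest work is that of Wan et al. (2016), to whom the semantics and the earlier bounds are due. Bienvenu, Bourgaux, and Goasdoué (2014) used the same preferences for repairs of data. Eiter, Lukasiewicz, and Predoiu (2016) allowed both facts and existential rules to be removed, in a setting without default negation, and obtained $\mathrm{P}^{\mathrm{NExpTime}}$-completeness for acyclic rules. Janota and Marques-Silva (2014) gave algorithms for minimal corrections of answer set programs.

Several of our tools are known. Rankings are Hausdorff normal forms, and Lemma 1 is an instance of the mind-change technique (Cai et al. 1988; Beigel 1991). Malizia (2024) developed these normal forms for the iterated exponential hierarchies and gave complete problems for $\mathrm{P}^{\mathrm{NExpTime}}$ and $\mathrm{P}^{\mathrm{NExpTime}[\log]}$. The $\mathrm{P}^{\mathrm{N2ExpTime}}$ upper bound in Theorem 3 can also be obtained by combining the analysis of Wan et al. with Malizia's generalization of the collapse theorem of Hemachandra (1989). The main content of that theorem is thus its lower bounds. Ladders are closely related to the jump number of ordered sets (Gierz and Poguntke 1983), and we claim no novelty for the combinatorial value $2^{n-1}$ itself.

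With Theorems 2 and 3, every entry in the classification of Wan et al. has matching upper and lower bounds. Under stratified negation, their results give the same complexity for all five preferences. Under full negation, the preference determines the worst-case level of the Boolean hierarchy through its ladder number. A particular rule set may be much easier than this worst case, and finding syntactic conditions that guarantee a lower level remains open.
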